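# A short proof of the lifting theorem for the flow set with partial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Zhang showed that the lifting coefficients of a cover $C$ for the flow set with partial order can be computed by at most $|C|$ maximum flow computations. For induced-minimal covers they also gave an explicit formula that depends on the lifting order. We reprove both statements with no additional hypothesis. The formula follows from counting the nodes and arcs of one spanning forest, without solving any lifting problem.

The same approach gives the coefficients when the precedence graph is an arborescence or a path. We also show that the greedy lifting order is optimal for separation for every fixed cover, which Atamtürk and Zhang proved for induced-minimal covers. An appendix characterizes the cover inequalities that define facets.

**Keywords:** Sequential lifting; flow covers; precedence constraints; spanning forests.

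## 1. Introduction

This paper gives a short derivation of the lifting coefficients of cover inequalities under precedence constraints. Let $G=(N,A)$ be the Hasse diagram of a finite poset $(N,\preccurlyeq)$. For positive capacities $u\in\mathbb Q^N$ and a positive rational budget $b$, the *flow set with partial order* is

$$X:=\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ y(N)\le b,\ \ 0\le y_i\le u_ix_i\ (i\in N),\ \ x_i\ge x_j\ ((ij)\in A)\}.$$

We write $\mathcal F:=\operatorname{conv}X$. A *cover* is a set $C\subseteq N$ with $\lambda:=u(C)-b>0$. Lifting $y(C)\le b$ with the variables $x_i$, $i\in C$, one after another, produces a *cover inequality*

$$y(C)+\sum_{i\in C}\alpha_i(1-x_i)\le b. \tag{1}$$

These inequalities are due to Atamtürk and Zhang (2008), cited below as AZ, with the numbering of the December 2007 report version. Their central result on lifting has two parts.

1. For any cover and lifting order, at most $|C|$ maximum flow problems determine $\alpha$ (AZ Theorem 2).
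2. For an induced-minimal cover, $\alpha_i=u_i+\lambda(\gamma_i-1)$, where $\gamma_i$ counts the children of $i$ in an auxiliary forest $H_\propto$ built from the lifting order (AZ Theorem 3).

Our proof of the first part condenses theirs. The real simplification is in the second part. AZ obtain it from bounds on the coefficients, an induction on the structure of optimal solutions of the lifting problems, a recursion for the coefficients, and a second induction that solves the recursion. We replace these steps by the fact that a nonempty forest has more nodes than arcs.

**Motivating example.** The following instance, relabeled from AZ, shows which forest to use.

**Example 1.** Let $N=C=\{1,2,3,4\}$, $u=\mathbf 1$ and $b=3$, and let each of $3,4$ precede each of $1,2$. Lifting in the order $1,2,3,4$ gives $\alpha=(0,0,2,1)$. The auxiliary forest $H_\propto$ has arcs $(3,1),(3,2),(4,3)$, and the last of these is not a precedence relation. The forest with arcs $(3,1),(3,2),(4,1)$ has the same outdegrees and uses only precedence relations. No arc of this second forest can leave the set of nodes with $x_i=0$. Hence the sum of the outdegrees over that set is simply the number of forest arcs inside it.

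**Relevant literature.** Flow cover inequalities without precedence constraints go back to Padberg et al. (1985). Apart from AZ, the closest work concerns the precedence-constrained knapsack set. Park and Park (1997) give a combinatorial lifting procedure for it and consider the choice of lifting order. Van de Leensel et al. (1999) use a supermodular function to compute and interpret a class of lifting coefficients. The coefficients $\gamma_i-1$ already occur in these two papers; see AZ Remark 4. Espinoza et al. (2015) study separation and strengthening for the same set. Our account of these three papers rests on their abstracts and on AZ, so we compare proofs in detail only with AZ.

The tools we use are classical. The forest is grown as in the algorithm of Kruskal (1956), and the count of nodes against arcs is the device behind the bound of Hunter (1976) on the probability of a union. Section 6 uses the uncrossing argument for intersecting submodular functions and the greedy argument of Edmonds (1970); see also Frank and Tardos (1988). Identifying lifting coefficients through validity and tight sets is standard. Niu et al. (2026) combine it with uncrossing for a different mixed-integer set. The only outside theorem we need is the following.

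> **Closure theorem** (Picard, 1976). In a directed graph with rational node weights, a node set of minimum weight among those that no arc leaves can be found by one maximum flow computation, in a network with two additional nodes.

**Outline.** Section 2 fixes notation, and Section 3 eliminates the continuous variables. Section 4 proves both parts of the lifting theorem. Section 5 treats arborescences and paths, and Section 6 treats separation. Section 7 concludes. The Appendix, which the other sections do not use, corrects a facet condition stated in AZ.

## 2. Definitions and assumptions

We write $a(U):=\sum_{i\in U}a_i$ and $t^+:=\max\{t,0\}$, and we identify $\{i\}$ with $i$. Let $\mathrm P(i):=\{j:j\prec i\}$ and $\mathrm S(i):=\{j:i\prec j\}$ be the predecessors and successors of $i$, and let $\mathrm S(U):=\bigcup_{i\in U}\mathrm S(i)$. The Hasse diagram of the order induced on $U$ is $\mathrm H(U)$, with arcs directed toward successors. The words *component*, *tree* and *forest* disregard directions.

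**Assumption 1.** Throughout, $u>0$, $b>0$, and $C$ is a cover. AZ also assume $u_i\le b$, which we do not need.

**Definition 1.** A set $U\subseteq C$ is *closed* if $\mathrm S(U)\cap C\subseteq U$. The smallest closed set containing $i\in C$ is $D_i:=i\cup(\mathrm S(i)\cap C)$. The cover $C$ is *induced-minimal* if $u(C\setminus D_i)\le b$, or equivalently $u(D_i)\ge\lambda$, for all $i\in C$.

**Definition 2.** A *lifting order* lists $C$ so that each element comes after all its successors in $C$. Given such an order, we rename the elements $1,\dots,m$ accordingly and put $C_i:=\{1,\dots,i\}$ and $C_0:=\emptyset$. The *lifting coefficients* are

$$\alpha_i:=b-\max\Big\{y(C)+\sum_{k\in C_{i-1}}\alpha_k(1-x_k):\ (x,y)\in X,\ x_i=0,\ x_k=1\ (k\in C\setminus C_i)\Big\}. \tag{2}$$

These reverse topological orders are exactly the orders for which all the problems (2) are feasible. Each $C_i$ is closed. Hence $\mathrm H(C_i)$ arises from $\mathrm H(C_{i-1})$ by adding node $i$ and the arcs of $\mathrm H(C)$ that leave it.

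**Definition 3.** Let $T_i$ be the node set of the component of $\mathrm H(C_i)$ containing $i$. Let $\gamma_i$ be the number of components of $\mathrm H(C_{i-1})$ that receive an arc from $i$.

**Remark 1.** This $\gamma_i$ is the one in AZ. They put $i\propto k$ if $i\preccurlyeq k$ or $k\in T_i\setminus D_i$, and count the children of $i$ in the Hasse diagram $H_\propto$ of this relation. Since $D_i\subseteq T_i$, the relation just says $k\in T_i$. Now $T_i\setminus i$ is the disjoint union of the $\gamma_i$ components that $i$ joins, and each of them equals $T_k$ for its largest element $k$. Make these $\gamma_i$ elements the children of $i$. By induction, this defines a rooted forest in which the subtree at $i$ has node set $T_i$. That forest is therefore $H_\propto$.

## 3. Preliminaries

In this section we restate the lifting problem in terms of closed sets. Define the nondecreasing set function

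$$f(U):=(u(U)-\lambda)^+,$$

and let $\mathcal U_i$ be the family of closed sets whose largest element is $i$.

**Lemma 1.** *Let $a\in\mathbb R^C$.*

1. *The inequality $y(C)+\sum_{i\in C}a_i(1-x_i)\le b$ is valid for $\mathcal F$ if and only if $a(U)\le f(U)$ for all closed $U$.*
2. *We have $a=\alpha$ if and only if, for every $i\in C$, the bound $a(U)\le f(U)$ holds for all $U\in\mathcal U_i$ and is attained by at least one of them.*

*Proof.* For $(x,y)\in X$, the set $U=\{k\in C:x_k=0\}$ is closed. Every closed $U$ occurs in this way: let $x$ vanish exactly on $U\cup\mathrm S(U)$. For fixed $x$, the largest possible value of $y(C)$ is

$$\min\{b,\ u(C\setminus U)\}=b-f(U). \tag{3}$$

This proves part 1. The restrictions on $x$ in (2) say that $U\in\mathcal U_i$, so (2) becomes

$$\alpha_i=\min_{U\in\mathcal U_i}\{f(U)-\alpha(U\setminus i)\}. \tag{4}$$

The condition in part 2 says that $a$ satisfies this recursion, which has a unique solution. $\square$

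In particular, $\alpha(U)\le f(U)$ for every closed $U$, and (1) is valid.

## 4. The lifting coefficients

### 4.1. Lifting covers

We first move the positive part in (4) outside the minimum, which leaves a linear objective.

**Theorem 1** (AZ Theorem 2). *For every cover and lifting order,*

$$\alpha_i=\Big(\min_{U\in\mathcal U_i}\{u(U)-\alpha(U\setminus i)\}-\lambda\Big)^+,\qquad i\in C. \tag{5}$$

*Thus $\alpha\ge0$, and $\alpha$ can be computed by solving at most $|C|$ maximum flow problems.*

*Proof.* Suppose inductively that $\alpha_k\ge0$ for $k<i$. For $U\in\mathcal U_i$, put $s=\alpha(U\setminus i)$ and $t=u(U)-\lambda$. The set $U\setminus i$ is closed, so

$$0\le s\le f(U\setminus i)\le f(U)=t^+.$$

These bounds give $t^+-s=(t-s)^+$. Substituting in (4) proves (5), because taking positive parts commutes with taking a minimum.

The members of $\mathcal U_i$ are the sets $D_i\cup W$, where $W$ is a node set of $\mathrm H(C_i\setminus D_i)$ that no arc leaves. The objective in (5) is a constant plus $\sum_{k\in W}(u_k-\alpha_k)$. By the closure theorem, one maximum flow computation minimizes it. $\square$

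### 4.2. Lifting induced-minimal covers

We now prove the explicit formula. The proof uses only Lemma 1.

**Theorem 2** (AZ Theorem 3). *For every induced-minimal cover and lifting order,*

$$\alpha_i=u_i+\lambda(\gamma_i-1),\qquad i\in C. \tag{6}$$

*Proof.* Let $a_i$ denote the right-hand side of (6). For $i=1,\dots,m$, choose one arc of $\mathrm H(C)$ from $i$ into each of the $\gamma_i$ components that $i$ joins. By induction, the arcs chosen up to step $i$ form a spanning tree of each component of $\mathrm H(C_i)$. So the chosen arcs form a forest $F$ on $C$, node $i$ has outdegree $\gamma_i$ in $F$, and the induced subgraph $F[T_i]$ is connected.

Let $U$ be nonempty and closed. Every arc with its tail in $U$ has its head in $U$. Thus the forest $F[U]$ has exactly $\gamma(U)$ arcs, and hence $\kappa(U):=|U|-\gamma(U)\ge1$ components. Therefore

$$a(U)=u(U)-\lambda\,\kappa(U)\ \le\ u(U)-\lambda\ =\ f(U). \tag{7}$$

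The last equality holds because $U$ contains some $D_j$, and $u(D_j)\ge\lambda$.

Finally, $T_i$ is closed, being a component of the closed set $C_i$. So $T_i\in\mathcal U_i$, and $\kappa(T_i)=1$ gives equality in (7). Lemma 1 yields $a=\alpha$. $\square$

**Remark 2.** The intermediate results of AZ can be read off from (7). Their Proposition 4 is the equation $\alpha(T_i)=u(T_i)-\lambda$. Their Lemma 3 states that $\alpha(T_i\setminus U)\ge u(T_i\setminus U)$ for nonempty closed $U\subseteq T_i$. By (7), the difference between the two sides is $\lambda(\kappa(U)-1)$.

## 5. Special cases

Lemma 1 also gives the coefficients of an arbitrary cover when $G$ is an arborescence or a path.

### 5.1. Arborescence case

In an arborescence, any two of the sets $D_i$ are nested or disjoint.

**Theorem 3** (AZ Theorem 4 and equation (15)). *If $G$ is an arborescence, then for every cover and lifting order, $\alpha$ is the unique solution of*

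$$\alpha(D_i)=f(D_i),\qquad i\in C. \tag{8}$$

*In particular, $\alpha$ does not depend on the lifting order.*

*Proof.* Since $D_i\in\mathcal U_i$, the system is triangular and has a unique solution $a$. A closed set $U$ is a disjoint union of sets $D_j$, $j\in J$. As $\lambda>0$,

$$a(U)=\sum_{j\in J}(u(D_j)-\lambda)^+\le(u(U)-\lambda)^+=f(U).$$

Equality holds for each $D_i$, so $a=\alpha$ by Lemma 1. $\square$

Thus $\alpha_i$ equals $f(D_i)$ minus the sum of $f(D_j)$ over the children $j$ of $i$ in $\mathrm H(C)$. All coefficients are obtained in $O(|N|)$ arithmetic operations.

### 5.2. Path case

**Corollary 1** (AZ Theorem 5). *If $G$ is a directed path, then for every cover,*

$$\alpha_i=\min\{u_i,\ (b-u(\mathrm P(i)\cap C))^+\},\qquad i\in C.$$

*Proof.* Here $D_i=C_i$, so (8) gives $\alpha_i=f(C_i)-f(C_{i-1})=\min\{u_i,f(C_i)\}$. Moreover, $u(C_i)-\lambda=b-u(\mathrm P(i)\cap C)$. $\square$

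## 6. Separation

Fix a cover $C$ and a point $(\bar x,\bar y)$ of the linear programming relaxation of $X$. We seek a lifting order that maximizes the left-hand side of (1) at this point. AZ Theorem 9 solves this problem for induced-minimal covers. We solve it for all covers.

Given a lifting order, call a closed set $U$ *tight* if $\alpha(U)=f(U)$. By Lemma 1, every $i\in C$ is the largest element of a tight set.

**Lemma 2.** *If $U$ and $V$ are tight, then so is $U\cap V$. If also $f(U\cap V)>0$, then $U\cup V$ is tight.*

*Proof.* Both $U\cap V$ and $U\cup V$ are closed. If $f(U\cap V)=0$, then $U\cap V$ is tight because $0\le\alpha(U\cap V)\le f(U\cap V)$. Otherwise $f(W)=u(W)-\lambda$ for each of the four sets $W=U,\ V,\ U\cap V,\ U\cup V$. The nonnegative slacks $f-\alpha$ of the last two sets then have the same sum as those of the first two, namely zero. $\square$

There is always a lifting order with $\bar x_1\le\dots\le\bar x_m$. To obtain one, sort $C$ by $\bar x$ and break ties by any lifting order. We call an order with this property *greedy*.

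**Theorem 4.** *Let $C$ be any cover, and let $\alpha$ be the coefficients of a greedy lifting order. If $\beta\ge0$ and $y(C)+\sum_{i\in C}\beta_i(1-x_i)\le b$ is valid for $\mathcal F$, then*

$$\sum_{i\in C}\beta_i(1-\bar x_i)\le\sum_{i\in C}\alpha_i(1-\bar x_i).$$

*In particular, every greedy order is an optimal lifting order.*

*Proof.* Fix $i$, and let $U_1,\dots,U_r$ be the maximal tight subsets of $C_i$. Their union is $C_i$. For $p\ne q$, maximality and Lemma 2 give $f(U_p\cap U_q)=0$. By Lemma 1, the nonnegative vectors $\alpha$ and $\beta$ both vanish on $U_p\cap U_q$. Hence

$$\beta(C_i)=\sum_{p}\beta(U_p)\le\sum_p f(U_p)=\sum_p\alpha(U_p)=\alpha(C_i).$$

Put $\bar x_{m+1}:=1$. Multiplying this inequality by $\bar x_{i+1}-\bar x_i\ge0$ and summing over $i$ proves the first claim. The second follows because every lifting order gives a valid inequality with nonnegative coefficients. $\square$

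For a fixed cover, one sort and at most $|C|$ maximum flow computations therefore separate the inequalities (1) exactly. This justifies the use of the greedy order for general covers in the experiments of AZ.

## 7. Conclusion

The lifting coefficients are determined by the bounds $\alpha(U)\le f(U)$ on closed sets, together with one tight set for each element. For an induced-minimal cover, a spanning forest of the Hasse diagram certifies all the bounds and supplies the tight sets. For an arbitrary cover, uncrossing the tight sets shows that the greedy order is optimal. We have not addressed the choice of the cover, nor revisited the results of AZ on the convex hull for paths or on lifting with predecessors outside the cover.

## 8. Appendix: Facet-defining cover inequalities

Let $C^*:=\{i\in C:\alpha_i>0\}$. When $C$ contains all its predecessors, Theorems 1 and 7 in the report version of AZ assert that (1) defines a facet if $C^*\ne\emptyset$ and $\bigcap_{i\in C^*}\mathrm S(i)\subseteq C$. These conditions are not sufficient.

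**Example 2.** Add to Example 1 a node $5$ with $u_5=1$ and the arc $(3,5)$, keeping $C=\{1,2,3,4\}$. Then $C^*=\{3,4\}$ and $\mathrm S(3)\cap\mathrm S(4)=\{1,2\}\subseteq C$. However, checking the four values of $(x_3,x_4)$ shows that

$$y(C)+y_5+2(1-x_3)+(1-x_4)\le3$$

is valid. Inequality (1) is the sum of this inequality and $-y_5\le0$, so it does not define a facet.

Tight sets give an exact criterion.

**Proposition 1.** *For any cover and lifting order, (1) defines a facet of $\mathcal F$ if and only if, for each $k\in N\setminus C$, there are tight sets $U_k$ and $V_k$, both disjoint from $\mathrm P(k)$, such that $\alpha(U_k)>0$ and $\mathrm S(k)\cap C\subseteq V_k$.*

*Proof.* The polytope $\mathcal F$ is full-dimensional. Indeed, it contains the points $(x,\mathbf 0)$ with $x$ the indicator of an initial segment of a topological order of $N$, and the points $(\mathbf 1,\varepsilon e_k)$ for small $\varepsilon>0$.

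Let $\Phi$ be the set of points of $X$ that satisfy (1) with equality. By (3), a point of $X$ with zero set $Z=\{k\in N:x_k=0\}$ lies in $\Phi$ exactly when $Z\cap C$ is tight and $y(C)=b-\alpha(Z\cap C)$. Call $Z\subseteq N$ *admissible* if $\mathrm S(Z)\subseteq Z$ and $Z\cap C$ is tight. Each admissible set is the zero set of a point of $\Phi$ with $y=0$ outside $C$.

*Sufficiency.* Suppose $\mu y+\nu(\mathbf 1-x)=\rho$ on $\Phi$. The point with $x=\mathbf 1$, with $y_i=bu_i/u(C)$ on $C$, and with $y=0$ elsewhere lies in $\Phi$. It has $0<y_i<u_i$ on $C$, so shifting flow within $C$ shows that $\mu$ is constant on $C$. After subtracting a multiple of the equality form of (1), we may assume $\mu=0$ on $C$, and then $\rho=0$. We show that $\mu$ and $\nu$ vanish.

Let $k\notin C$. The admissible set $U_k\cup\mathrm S(U_k)$ omits $k$, and its points in $\Phi$ have $y(C)<b$. So $y_k$ can be raised from zero within $\Phi$, which gives $\mu_k=0$. Thus $\mu=0$, and $\nu(Z)=0$ for every admissible $Z$.

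Next, $Z=V_k\cup\mathrm S(V_k)\cup\mathrm S(k)$ omits $k$, and both $Z$ and $Z\cup k$ are admissible. Hence $\nu_k=0$ for all $k\notin C$. It follows that $\nu(U)=0$ for every tight $U$. Each $i\in C$ is the largest element of a tight set, so $\nu_i=0$ by induction on $i$.

*Necessity.* It suffices to find a nontrivial equation on $\Phi$ that involves no $y_i$ with $i\in C$.

If a point of $\Phi$ has $y_k>0$ for some $k\notin C$, then its tight set $Z\cap C$ avoids $\mathrm P(k)$ and satisfies $\alpha(Z\cap C)=b-y(C)>0$. So if no $U_k$ exists, then $y_k=0$ on $\Phi$.

Suppose no $V_k$ exists, and let $\mathcal V$ be the family of tight sets containing $\mathrm S(k)\cap C$. Every point of $\Phi$ with $x_k=0$ has $Z\cap C\in\mathcal V$. If $\mathcal V$ is empty, then $x_k=1$ on $\Phi$. Otherwise, the intersection of all members of $\mathcal V$ belongs to $\mathcal V$ by Lemma 2, and so contains some $p\in\mathrm P(k)$. On $\Phi$, then, $x_k=0$ forces $x_p=0$. Together with $x_k\le x_p$, this gives $x_k=x_p$ on $\Phi$. $\square$

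## References

Atamtürk, A. and Zhang, M. (2008). The flow set with partial order. *Mathematics of Operations Research*, 33:730–746. Report version: BCOL Research Report 05.03, University of California, Berkeley, revised December 2007.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach.

Espinoza, D., Goycoolea, M., and Moreno, E. (2015). The precedence constrained knapsack problem: Separating maximally violated inequalities. *Discrete Applied Mathematics*, 194:65–80.

Frank, A. and Tardos, É. (1988). Generalized polymatroids and submodular flows. *Mathematical Programming*, 42:489–563.

Hunter, D. (1976). An upper bound for the probability of a union. *Journal of Applied Probability*, 13:597–603.

Kruskal, J. B. (1956). On the shortest spanning subtree of a graph and the traveling salesman problem. *Proceedings of the American Mathematical Society*, 7:48–50.

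van de Leensel, R. L. M. J., van Hoesel, C. P. M., and van de Klundert, J. J. (1999). Lifting valid inequalities for the precedence constrained knapsack problem. *Mathematical Programming*, 86:161–185.

Niu, A., Dey, S., Günlük, O., and Lee, J. (2026). Boxing problem. arXiv:2610.38085.

Padberg, M. W., Van Roy, T. J., and Wolsey, L. A. (1985). Valid linear inequalities for fixed charge problems. *Operations Research*, 33:842–861.

Park, K. and Park, S. (1997). Lifting cover inequalities for the precedence-constrained knapsack problem. *Discrete Applied Mathematics*, 72:219–241.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272.
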